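# Lieb–Thirring inequalities imply randomized Koksma–Hlawka inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct randomized equal-weight quadrature sequences adapted to an arbitrary orthonormal system on a Polish probability space. Suppose that a quadratic form $\mathcal E$ satisfies the Lieb–Thirring inequality $\int(\sum_a f_a^2)^2\,d\mu\le\sum_a\mathcal E(f_a)$ for orthonormal families of mean-zero functions. Then there is one stationary random sequence whose first $m$ terms integrate every $f$ in the domain of $\mathcal E$ with mean square error at most $C\mathcal E(f)/m^2$, for every $m$. The constant is absolute, and the sequence is never worse than Monte Carlo by more than a constant factor. In particular, Owen's variance bound for the Haar basis has an analogue, without logarithmic loss, in every orthonormal basis.

On every finite connected weighted graph with a fully supported target measure, the implication reverses for the Sobolev seminorm of each order $s>0$. We determine, up to factors depending only on $s$, the best randomized Koksma–Hlawka constant and the least long-run mean square spectral discrepancy of a deterministic sequence. The construction gives each sample an arrival time and moves these times by correlated Brownian motions. All error bounds are in mean square, and no efficient algorithm is claimed.

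## 1 Classical randomized quasi–Monte Carlo theory

Let $v_1,v_2,\dots$ be a random sequence in a probability space $(X,\mu)$, and put
$$S_m(f)=\sum_{j=1}^m f(v_j)-m\int f\,d\mu .$$
The equal-weight rule on the first $m$ terms has error $S_m(f)/m$. Independent sampling gives $\mathbb E S_m(f)^2\le m\|f\|_2^2$. On $[0,1]$, Owen's scrambled van der Corput sequence [16] does much better. In terms of the Haar coefficients of $f$, listed from coarse to fine,
$$\mathbb E S_m(f)^2\le\sum_{k\ge1}\min(m,k)\,\hat f_k^{\,2}\qquad(m\ge1).\tag{1}$$
Thus one sequence serves every budget and satisfies a randomized Koksma–Hlawka inequality: its root mean square error is at most $m^{-1}$ times the variation $(\sum k\hat f_k^{\,2})^{1/2}$.

The proof of (1) uses the nested supports of the Haar functions. Laplacian eigenvectors on a graph have no such structure. The note [S], which is our starting point, matches a fixed number $K$ of eigenvectors by a sequence on $K+1$ vertices. It points out that Sobolev signals require a growing number of modes and control of the remaining frequencies, and it asks for rates in terms of spectral growth [S, Theorem 6.7, Remark 6.8, Section 7].

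We solve this problem in mean square. The upper bounds need no graph and hold on any Polish probability space.

(i) For every orthonormal system, one random sequence matches the first $K$ moments for all $K$ and all budgets at once (Theorem 6.3). Sections 3–6 construct it.

(ii) A Lieb–Thirring inequality implies a randomized Koksma–Hlawka inequality (Theorem 7.2). Hence (1) holds, up to an absolute constant, in any orthonormal basis $1,\phi_1,\phi_2,\dots$, with $k$ replaced by $\|\phi_1^2+\dots+\phi_k^2\|_\infty$ (Corollary 7.3).

(iii) For Sobolev seminorms of order $s>0$, both results are optimal on every finite connected weighted graph and for every fully supported measure, up to factors depending only on $s$ (Theorems 8.2 and 8.3).

## 2 Orthonormal systems and stationary sequences

Let $\mu$ be a Borel probability measure on a Polish space $X$. Let $\phi_0=1,\phi_1,\phi_2,\dots$ be a finite or infinite real orthonormal system in $L^2(\mu)$. Extending the notation of [S], write
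$$z_K=(\phi_1,\dots,\phi_K),\qquad Z_K=(1,z_K),\qquad \kappa_K=|Z_K|^2,\qquad R_K=\operatorname*{ess\,sup}|z_K| .$$
Thus $\kappa_K\ge1$, $\int\kappa_K\,d\mu=K+1$, and $K\le R_K^2\le\infty$. Put $\hat f_k=\langle f,\phi_k\rangle$. The functional $S_m$ acts coordinatewise on vector-valued functions.

Throughout, $C$ denotes an absolute constant that may change from line to line. For matrices, $\|\cdot\|$ is the Frobenius norm and $\preceq$ is the semidefinite order. Let $\mathcal P$ be the set of laws of stationary sequences in $X$ whose terms have law $\mu$.

**Lemma 2.1 (Compactness).** *The set $\mathcal P$ is convex and weakly compact. For $f\in L^2(\mu)$ and $m\ge1$, the map $P\mapsto\mathbb E_PS_m(f)^2$ is affine and continuous on $\mathcal P$.*

*Proof.* The set is convex and closed, and it is tight because the marginals are fixed. Continuity is clear for bounded continuous $f$. Such functions are dense in $L^2(\mu)$, and $\|S_m(f)-S_m(g)\|_{L^2(P)}\le m\|f-g\|_2$ uniformly in $P\in\mathcal P$. □

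## 3 Correlation matrices for nested constraints

Call a symmetric $N\times N$ matrix $\Gamma$ *admissible* if it has unit diagonal and $0\preceq\Gamma\preceq2I$. We need one admissible matrix that nearly annihilates every member of a chain of linear constraints, each to its own accuracy.

**Definition 3.1 (Defect).** Put $\delta=1/264$. A matrix is *flat* if its columns have length at most $\delta$ and its nonzero singular values lie in $[1/2,2]$. The zero matrix is flat. Define
$$\operatorname{def}(A)=\min\{\|A-W\|^2:\ W\text{ is flat and of the same size as }A\}.$$

**Proposition 3.2 (One correlation matrix for a chain).** *Let $A_1,A_2,\dots$ be real matrices with $N$ columns, each consisting of some of the rows of the next. There is an admissible $\Gamma$ such that*
$$\operatorname{tr}(A_a\Gamma A_a^{T})\le C\operatorname{def}(A_a)\qquad\text{for all }a.$$

*Proof.* By compactness, it suffices to treat a finite chain and to replace each defect by an arbitrary number $d_a>\operatorname{def}(A_a)$. Let $\mathcal K$ be the compact convex set of matrices $\Gamma$ with $0\preceq\Gamma\preceq2I$ and $\operatorname{tr}(A_a\Gamma A_a^T)\le8\cdot73^2d_a$ for all $a$. By separation, $\mathcal K$ contains a matrix with unit diagonal provided that, for every $w\in\mathbb R^N$, some $\Gamma\in\mathcal K$ satisfies $\sum_iw_i\Gamma_{ii}\ge\sum_iw_i$. Fix $w$, and order the coordinates so that $|w_1|\ge\dots\ge|w_N|$.

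For $j\in\mathbb Z$ put $\varepsilon_j=2^j\delta$. Let $U_j$ be the last $A_a$ with $d_a\le\varepsilon_j^2$, and choose a flat $W_j$ with $\|U_j-W_j\|\le\varepsilon_j$. If there is no such $a$, put $U_j=W_j=0$. Let $P_j$ be the orthogonal projection onto the row space of $W_j$. Since $\frac14P_j\preceq W_j^TW_j\preceq4P_j$, we have $(P_j)_{ii}\le4\delta^2$. For every matrix $M$ with $N$ rows,
$$\tfrac12\|P_jM\|\le\|W_jM\|\le2\|P_jM\|,\qquad \|U_jM\|\le\|U_{j+1}M\|.\tag{2}$$
Let $\Pi_j$ project onto the coordinates $i>4^j$, and put $Q_j=\Pi_jP_j\Pi_j$. Then $0\preceq Q_j\preceq I$ and
$$\|P_j-Q_j\|^2\le2\sum_{i\le4^j}(P_j)_{ii}\le(3\varepsilon_j)^2.\tag{3}$$
Only finitely many $Q_j$ are nonzero. Define the contractions
$$T_j=(I-Q_j)(I-Q_{j+1})\cdots,\qquad T=\lim_{j\to-\infty}T_j .$$

Because $P_j(I-Q_j)=P_j(P_j-Q_j)$, (3) gives $\|P_jT_j\|\le3\varepsilon_j$. Hence $\|U_jT_j\|\le7\varepsilon_j$. By (2),
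$$\|P_jT_{j+1}\|\le2\bigl(\varepsilon_j+\|U_{j+1}T_{j+1}\|\bigr)\le30\varepsilon_j .$$
Therefore $\|T_{j+1}-T_j\|=\|Q_jT_{j+1}\|\le33\varepsilon_j$. Summing a geometric series gives
$$\|T_j-T\|\le33\varepsilon_j .\tag{4}$$
It follows that $\|P_jT\|\le36\varepsilon_j$ and $\|U_jT\|\le73\varepsilon_j$.

Let $\Pi^+$ project onto the coordinates with $w_i>0$, and put $\Gamma=2T\Pi^+T^T$. If $j$ is least with $\varepsilon_j^2\ge d_a$, then
$$\operatorname{tr}(A_a\Gamma A_a^T)\le2\|U_jT\|^2\le8\cdot73^2d_a .$$
Thus $\Gamma\in\mathcal K$.

Let $\rho_i$ be the length of row $i$ of $T-I$. The rows $i\le4^j$ of $T_j$ agree with those of $I$, so (4) gives $\sum_{i\le4^j}\rho_i^2\le(33\delta)^24^j$. Choosing $h\le4^j<4h$ and applying Cauchy–Schwarz yields $\sum_{i\le h}\rho_i\le66\delta h$ for $1\le h\le N$. Summation by parts gives
$$\sum_i|w_i|\rho_i\le66\delta\sum_i|w_i|=\tfrac14\sum_i|w_i| .$$
Row $i$ of $T\Pi^+$ and row $i$ of $\Pi^+$ have length at most one and differ by at most $\rho_i$. Hence $|\Gamma_{ii}-2\Pi^+_{ii}|\le4\rho_i$, and
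$$\sum_iw_i\Gamma_{ii}\ge2\sum_{w_i>0}w_i-\sum_i|w_i|=\sum_iw_i .\qquad\square$$

## 4 Correlated particle systems

Let $N\ge2$ be a power of two. Put $\mathbb T=\mathbb R/N\mathbb Z$ and $\bar\mu=\mu\otimes dt$, a measure of mass $N$ on $X\times\mathbb T$.

**Definition 4.1 (Particle system).** Let $\omega$ be a standard Brownian motion in $\mathbb R^N$ on a bounded time interval. Let $\Gamma_\tau$ be a predictable process of admissible matrices, and put $\beta(\tau)=\int_0^\tau\Gamma^{1/2}\,d\omega$. By Lévy's theorem each coordinate $\beta_i$ is a standard Brownian motion. A *particle system* is a family
$$y_i=(x_i,t_i)=\Phi(\beta_i)\in X\times\mathbb T,\qquad 1\le i\le N,$$
where $\Phi$ is a measurable function of one path and $\Phi(\beta_i)$ has law $\bar\mu/N$. We call $x_i$ the *mark* and $t_i$ the *arrival time*, and write
$$\Xi(g)=\sum_ig(y_i)-\int g\,d\bar\mu .$$

The particles may be dependent, but they retain three estimates for independent samples.

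**Lemma 4.2 (Moment bounds).** *Every particle system satisfies*
$$\mathbb E|\Xi(g)|^2\le2\int|g|^2\,d\bar\mu\tag{5}$$
*for square-integrable vector-valued $g$,*
$$\mathbb E\exp\sum_ig(y_i)\le\exp\Bigl(\frac12\int(e^{2g}-1)\,d\bar\mu\Bigr)\tag{6}$$
*for bounded real $g$, and*
$$\mathbb E\operatorname{tr}\Xi(g)^4\le C\Bigl\|\int g^2\,d\bar\mu\Bigr\|^2+C\int\|g\|^4\,d\bar\mu\tag{7}$$
*for bounded $g$ with values in the symmetric matrices of any size.*

*Proof.* Let $F$ be any square-integrable real function of a path. Martingale representation gives $F(\beta_i)-\mathbb EF(\beta_i)=\int H_i\,d\beta_i$. Hence
$$\operatorname{Var}\sum_iF(\beta_i)=\mathbb E\int\sum_{i,j}\Gamma_{ij}H_iH_j\,d\tau\le2\sum_i\operatorname{Var}F(\beta_i).\tag{8}$$
Applying this to each coordinate proves (5).

For (6), let $M_i$ be the martingale with terminal value $e^{2g(y_i)}$, and write $dM_i=M_ia_i\,d\beta_i$. By Itô's formula, the drift of $\prod_iM_i^{1/2}$ equals its value times $\frac18a^T\Gamma a-\frac14|a|^2\le0$. The product is therefore a positive supermartingale. Its initial value is $(1+N^{-1}\int(e^{2g}-1)\,d\bar\mu)^{N/2}$, which proves (6).

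For (7), write $g(y_i)-\mathbb Eg(y_i)=\int H_i\,d\beta_i$ with symmetric $H_i$. Put
$$Y_\tau=\sum_i\int_0^\tau H_i\,d\beta_i,\qquad Q_i=\int H_i^2\,d\tau,\qquad Q=\sum_iQ_i .$$
The martingale $Y_\tau$ is bounded and ends at $Y=\Xi(g)$. We have $dY_\tau=\sum_k\tilde H_k\,d\omega_k$, where the $\tilde H_k$ are symmetric and
$$\sum_k\tilde H_k^2=\sum_{i,j}\Gamma_{ij}H_iH_j\preceq2\sum_iH_i^2 .$$
The drift of $\operatorname{tr}Y_\tau^4$ is
$$\sum_k\bigl(4\operatorname{tr}(Y_\tau^2\tilde H_k^2)+2\operatorname{tr}(Y_\tau\tilde H_kY_\tau\tilde H_k)\bigr)\le12\sum_i\operatorname{tr}(Y_\tau^2H_i^2).$$
Since $Y_\tau^2\preceq\mathbb E[Y^2\mid\mathcal F_\tau]$, we obtain $\mathbb E\operatorname{tr}Y^4\le12\,\mathbb E\operatorname{tr}(Y^2Q)$. Cauchy–Schwarz gives $\mathbb E\operatorname{tr}Y^4\le144\,\mathbb E\|Q\|^2$.

Each $Q_i$ is a function of the path $\beta_i$, so (8) gives
$$\mathbb E\|Q\|^2\le\|\mathbb EQ\|^2+2N\,\mathbb E\|Q_1\|^2 .$$
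Here $0\preceq\mathbb EQ\preceq\int g^2\,d\bar\mu$. The Burkholder–Davis–Gundy inequality in Hilbert space gives $\mathbb E\|Q_1\|^2\le\mathbb E(\operatorname{tr}Q_1)^2\le C\,\mathbb E\|g(y_1)\|^4$. This proves (7). □

Write $\#Y$ for the number of particles in $Y\subseteq X\times\mathbb T$, and $\#J=\#(X\times J)$ for an arc $J$.

**Corollary 4.3 (Gaps and clusters).** *For every arc $J$ and every Borel set $Y$,*
$$\mathbb P(\#J\le|J|/4)\le e^{-|J|/6},\qquad \|(\#Y-7)_+\|_{L^4}\le C\bar\mu(Y).\tag{9}$$

*Proof.* The first bound follows from Markov's inequality and (6) with $g=-1_{X\times J}$. Put $\alpha=\bar\mu(Y)$, which we may assume positive. If $\alpha\le1/2$, take $g=\frac12\log(1/\alpha)1_Y$ to get $\mathbb P(\#Y\ge j)\le2\alpha^{j/2}$, and sum $(j-7)^4$ times this bound over $j\ge8$. If $\alpha>1/2$, take $g=1_Y$ to get $\mathbb P(\#Y\ge j)\le e^{4\alpha-j}$, so that $\|\#Y\|_{L^4}\le C\alpha$. □

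Put $\psi(t)=\min(t,t^3)$. This function is increasing on $[0,\infty)$, and $\psi(at)\le a^3\psi(t)$ for $a\ge1$.

**Lemma 4.4 (Sampled orthonormal systems have small defect).** *Let $u:X\times\mathbb T\to\mathbb R^d$ satisfy $\int uu^T\,d\bar\mu=I$. For any particle system, the matrix $A$ with columns $u(y_i)$ satisfies*
$$\mathbb E\operatorname{def}(A)\le C\int\psi(|u|^2)\,d\bar\mu .$$

*Proof.* Put $\ell=|u|^2$ and $\tilde u=u1_{\{\ell\le\delta^2\}}$. Let $\tilde A$ have columns $\tilde u(y_i)$, and put $H=\int_{\{\ell>\delta^2\}}uu^T\,d\bar\mu$. Then $0\preceq H\preceq I$ and
$$\mathbb E\|A-\tilde A\|^2=\operatorname{tr}H\le\delta^{-4}\int\psi(\ell)\,d\bar\mu .$$
Let $\Pi$ be the spectral projection of $\tilde A\tilde A^T$ for $[1/4,4]$. The matrix $\Pi\tilde A$ is flat. Every $\lambda\ge0$ outside $[1/4,4]$ satisfies $\lambda\le(\lambda-1)^4$. With $g=\tilde u\tilde u^T$ we have $\tilde A\tilde A^T-I=\Xi(g)-H$, so
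$$\|\tilde A-\Pi\tilde A\|^2\le\operatorname{tr}(\Xi(g)-H)^4\le8\operatorname{tr}\Xi(g)^4+8\operatorname{tr}H .$$
It remains to bound the right side of (7). We have $\|g\|^4\le\psi(\ell)$. By symmetry and $2\ell(y)\ell(y')\le\ell(y)^2+\ell(y')^2$,
$$\Bigl\|\int g^2\,d\bar\mu\Bigr\|^2=\iint\ell(y)\ell(y')\langle\tilde u(y),\tilde u(y')\rangle^2\le\iint\ell(y)^2\langle\tilde u(y),\tilde u(y')\rangle^2\le\int_{\{\ell\le\delta^2\}}\ell^3\,d\bar\mu .$$
The last integral is at most $\int\psi(\ell)\,d\bar\mu$. □

## 5 Diffusing the arrival times

In this section the system $\phi_0,\dots,\phi_{K_0}$ is finite and $0\le K\le K_0$. We keep the marks fixed and let the arrival times diffuse. When time of order $B^2$ remains, each final arrival time is known to within about $B$, and we choose the correlations to balance the moments on blocks of length $B$. For a bounded system, this scale will contribute $O(BK\min(1,K^2/B^2))$ to the squared error in the first $K$ moments. These terms decay geometrically on both sides of $B=K$, which is why no logarithm appears.

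Let $B\in\{1,2,4,\dots,N\}$, and divide $\mathbb T$ into blocks $I$ of length $B$. Let $e_{I,q}$, $q\ge0$, be the Legendre polynomials on $I$, orthonormal for $dt$ and extended by zero. They satisfy $e_{I,q}^2\le(2q+1)/B$. Put
$$b_K(B)=B\int\psi(\kappa_K/B)\,d\mu=\int\kappa_K\min(1,\kappa_K^2/B^2)\,d\mu .$$
For a configuration $y=(y_1,\dots,y_N)$, an admissible $\Gamma$, and a vector-valued $g$, write
$$\mathcal Q_{\Gamma,y}(g)=\sum_{i,j}\Gamma_{ij}\langle g(y_i),g(y_j)\rangle .$$
Its square root is a seminorm in $g$. Products such as $Z_Ke_{I,q}$ denote the functions $(x,t)\mapsto Z_K(x)e_{I,q}(t)$.

**Lemma 5.1 (Balancing at one scale).** *There is a Borel map $y\mapsto\Gamma^B(y)$ into the admissible matrices with the following properties. The entry $\Gamma^B_{ij}(y)$ vanishes when $t_i$ and $t_j$ lie in different blocks. For every particle system $y$ and all $K,I,q$,*
$$\mathbb E\,\mathcal Q_{\Gamma^B(y),y}(Z_Ke_{I,q})\le C2^qb_K(B).\tag{10}$$

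*Proof.* The numbers $b_k=b_k(B)$ are positive and nondecreasing. For $j\in\mathbb Z$, let $u_{I,j}$ be the finite vector of all functions $\phi_ke_{I,q}$ with $2^qb_k\le2^j$. It is empty for very negative $j$. Let $A_{I,j}$ have columns $u_{I,j}(y_i)$.

Apply Proposition 3.2 to the chain $(A_{I,j})_j$, and retain the principal submatrix indexed by the particles in $I$. These submatrices form an admissible block-diagonal matrix $\Gamma$. The columns of $A_{I,j}$ belonging to other particles vanish, so
$$\mathcal Q_{\Gamma,y}(u_{I,j})\le C\operatorname{def}(A_{I,j})\qquad\text{for all }I,j.$$
The pairs $(y,\Gamma)$ with these properties form a Borel set with nonempty compact sections. Such a set has a Borel selection [11, Theorem 18.18], which we call $\Gamma^B$.

Fix $j$. For each $q$ occurring in $u_{I,j}$, let $K_q$ be the largest $k$ with $2^qb_k\le2^j$. On $X\times I$,
$$|u_{I,j}|^2\le\sum_q\frac{(2q+1)\kappa_{K_q}}B\le\max_q\frac{4(q+1)^3\kappa_{K_q}}B .$$
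Lemma 4.4 now gives
$$\mathbb E\operatorname{def}(A_{I,j})\le C\sum_q(q+1)^9b_{K_q}\le C\sum_q(q+1)^92^{j-q}\le C2^j .$$
For the least $j$ with $2^j\ge2^qb_K$, all coordinates of $Z_Ke_{I,q}$ occur in $u_{I,j}$. This proves (10). □

**Proposition 5.2 (Moment matching in continuous time).** *There is a particle system with almost surely distinct arrival times such that, for every $K$ and every arc $J$ of length $L\in[1,N]$,*
$$\mathbb E\Bigl|\sum_iZ_K(x_i)\Bigl(1_J(t_i)-\frac LN\Bigr)\Bigr|^2\le C\int\kappa_K\min(L,\kappa_K)\,d\mu .\tag{11}$$

*Proof.* Take a large integer $\tau^*$ and a small mesh $h$ with $1/h\in\mathbb N$. On $[0,1]$ use $\Gamma=I$, and generate $(x_i,t_i(1))$ with law $\bar\mu/N$ as a function of $\beta_i(1)$. For $1\le\tau\le\tau^*$ put
$$t_i(\tau)=t_i(1)+\beta_i(\tau)-\beta_i(1)\pmod N,\qquad y_i(\tau)=(x_i,t_i(\tau)).$$
For any admissible choice of the correlations, each $y(\tau)$ is a particle system.

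Let $r=\tau^*-\tau$ be the remaining time. Use scale $N$ when $r>N^2$, and scale $B<N$ when $B^2<r\le4B^2$. At scale $B$, put $\Gamma_\tau=\Gamma^B(y(\tau_-))$, where $\tau_-$ is the preceding mesh point. When $r\le1$, put $\Gamma_\tau=I$. This defines the process successively on the mesh intervals. Our system is $y(\tau^*)$, and the last stage makes its arrival times distinct.

Let $\gamma_r$ be the centered Gaussian density of variance $r$, wrapped onto $\mathbb T$, and put $U_r=\gamma_r*1_J-L/N$. The process $Y_\tau=\sum_iZ_K(x_i)U_r(t_i(\tau))$ is a martingale whose terminal value is the sum in (11). By Itô's isometry,
$$\mathbb E|Y_{\tau^*}|^2=\mathbb E|Y_1|^2+\int_1^{\tau^*}\mathbb E\,\mathcal Q_{\Gamma_\tau,y(\tau)}(Z_KU_r')\,d\tau .\tag{12}$$

As $r\to\infty$, $U_r\to0$ uniformly in its argument and in $J$. We may thus fix $\tau^*$ so that $\mathbb E|Y_1|^2\le1$ for all $K,J$. The range $r\le1$ contributes at most $C(K+1)$, because $\|U_r'\|_2^2\le4\|\gamma_r\|_2^2\le Cr^{-1/2}$ there.

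For $r>1$, both $U_r'$ and $U_r''$ are bounded by an absolute constant. Replacing $y(\tau)$ by $y(\tau_-)$ in this part of (12) therefore changes it by at most $C\tau^*N^2(K_0+1)\sqrt h$. Fix $h$ so that this is at most one. The right side of (11) absorbs all these terms.

Consider now a time at scale $B$. The function $U_r'$ extends to an entire periodic function. Let $M_I$ be its maximum modulus on the complex disc of radius $2B$ about the midpoint of $I$. Its Taylor polynomial of degree $q-1$ approximates it on $I$ to within $\frac43 4^{-q}M_I$. Hence
$$U_r'=\sum_I\sum_qa_{I,q}e_{I,q},\qquad|a_{I,q}|\le C\sqrt B\,4^{-q}M_I .$$
Block diagonality, the triangle inequality and (10) give
$$\mathbb E\,\mathcal Q_{\Gamma_\tau,y(\tau_-)}(Z_KU_r')\le Cb_K(B)\sum_I\Bigl(\sum_q2^{q/2}|a_{I,q}|\Bigr)^2\le Cb_K(B)\,B\sum_IM_I^2 .$$

The function $U_r'=\gamma_r'*1_J$ is also a difference of two translates of $\gamma_r$. If $B^2<r\le4B^2$ and $|\operatorname{Im}\zeta|\le2B$, then
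$$|\gamma_r(\zeta)|+B|\gamma_r'(\zeta)|\le\frac CB\sum_{j\in\mathbb Z}\exp\Bigl(-\frac{(\operatorname{Re}\zeta+jN)^2}{16B^2}\Bigr).$$
The two descriptions of $U_r'$ therefore give $\sum_IM_I\le CB^{-1}\min(1,L/B)$. If $r>N^2$ and $B=N$, the Fourier series of $\gamma_r$ gives $M_I\le CLN^{-2}e^{-r/N^2}$. In either case, integration over the times at scale $B$ contributes at most $CB\min(1,L^2/B^2)\,b_K(B)$.

Finally, for every $\kappa\ge1$, the sum over powers of two satisfies
$$\sum_BB\min(1,L^2/B^2)\min(1,\kappa^2/B^2)\le C\min(L,\kappa).$$
Put $\kappa=\kappa_K(x)$, multiply by $\kappa_K(x)$, and integrate. This proves (11). □

## 6 Universal moment matching

We now sort the particles of Proposition 5.2. Lift them periodically to $X\times\mathbb R$. List the arrival times as $\dots<\theta_0\le0<\theta_1<\cdots$, and let $\xi_j$ be the mark at $\theta_j$. For an independent uniform $a\in\{1,\dots,N\}$, put
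$$v_j=\xi_{a+j}\qquad(j\ge1).$$
The law of this sequence belongs to $\mathcal P$.

For an integer $a\ge1$ and a vector-valued $F$ on $X$, define the sorting error
$$\partial_aF=\sum_{j=1}^aF(\xi_j)-\sum_{0<\theta_j\le a}F(\xi_j).$$
For $m\le N$ and $J=(a,a+m]$,
$$S_m(F)=\Xi(F1_J)+\partial_{a+m}F-\partial_aF.\tag{13}$$

**Lemma 6.1 (Sorting error).** *For every fixed integer $a\ge1$, we have $\mathbb E|\partial_aF|^2\le C\|F\|_{L^4(\mu)}^2$.*

*Proof.* Put $D=|\#(0,a]-a|$. Periodicity and (11) with $K=0$ give $D\le N$ and $\mathbb ED^2\le C$. Up to sign, $\partial_aF$ is the sum of $F$ over the $D$ particles immediately after time $a$, or the $D$ particles immediately before it. We treat the first case; the second is identical.

Let $g=|F|$, normalized by $\|g\|_4=1$. Let $G(L)$ be the sum of $g$ over the particles in $(a,a+L]$. The $D$ particles are exactly those in one such interval with $L\le N$, so
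$$|\partial_aF|\le16D+\sup_{0\le L\le N}\bigl(G(L)-16\,\#(a,a+L]\bigr).$$
By monotonicity, the supremum is at most
$$G(1)+\sum_{L=2,4,\dots,N}\Bigl[(G(L)-2L)_++16\bigl(L/8-\#(a,a+L/2]\bigr)_+\Bigr].\tag{14}$$
By (5), $\mathbb EG(1)^2\le3$. By (9), the second term in the bracket has $L^2$ norm at most $2Le^{-L/24}$.

For the first term, put $J=(a,a+L]$, $g_1=g1_{\{g\le L^{3/4}\}}$ and $g_2=g-g_1$. Since $\int g\,d\mu\le1$,
$$G(L)-2L\le\bigl(\Xi(g_11_J)-L\bigr)+\Xi(g_21_J).$$
By (5), $\mathbb E\,\Xi(g_21_J)^2\le2L^{-1/2}$. Put $\alpha=\frac12L^{-3/4}$. Since $e^t-1-t\le t^2$ on $[0,1]$, (6) gives $\mathbb E\exp(\alpha\Xi(g_11_J))\le e^{2\alpha^2L}\le2$. Using $t_+^2\le\alpha^{-2}e^{\alpha t}$, we obtain
$$\mathbb E\bigl(\Xi(g_11_J)-L\bigr)_+^2\le8L^{3/2}e^{-L^{1/4}/2}.$$
Thus the $L^2$ norms of the terms in (14) have a bounded sum. □

**Lemma 6.2 (Sorting preserves the Monte Carlo bound).** *For $m\le N$ and $f\in L^2(\mu)$, we have $\mathbb ES_m(f)^2\le Cm\|f\|_2^2$.*

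*Proof.* For a Borel set $E\subseteq X$, let $h_E$ count the indices $j\le m$ with $v_j\in E$. We first show that
$$\|(h_E-7)_+\|_{L^2}\le Cm\mu(E).\tag{15}$$
There are $N$ equally likely cyclic windows of $m$ consecutive particles. Group them by the unit arc $(b-1,b]$ containing their first particle. Let $L_b$ be the least $L\in\{4m,8m,16m,\dots\}$ with $\#(b,b+L]\ge m$, counted in the periodic lift. For $L\ge8m$, (9) gives $\mathbb P(L_b=L)\le e^{-L/12}$; this probability is zero if $L/2\ge N$.

Let $Y_{b,L}$ be the image of $E\times(b-1,b+L]$ in $X\times\mathbb T$. It has measure at most $2L\mu(E)$. A window starting in $(b-1,b]$ has at most $\#Y_{b,L_b}$ marks in $E$. Hölder's inequality with exponents $4,4,2$, followed by (9), gives
$$\begin{aligned}\mathbb E(h_E-7)_+^2&\le\frac1N\sum_{b=1}^N\sum_L\mathbb E\Bigl[\#(b-1,b]\;1_{\{L_b=L\}}\,(\#Y_{b,L}-7)_+^2\Bigr]\\&\le C\mu(E)^2\Bigl(m^2+\sum_{L\ge8m}L^2e^{-L/48}\Bigr).\end{aligned}$$
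This proves (15).

Now let $\|f\|_2=1$, and put $f_1=f1_{\{|f|\le\sqrt m\}}$. Since $\|f_1\|_4^2\le\sqrt m$, (5), (13) and Lemma 6.1 give $\mathbb ES_m(f_1)^2\le Cm$. The function $g=|f-f_1|$ has integral at most $m^{-1/2}$. Hence
$$|S_m(f-f_1)|\le\sqrt m+\int_0^\infty h_{\{g>u\}}\,du\le\sqrt m+7\max_{j\le m}g(v_j)+\int_0^\infty(h_{\{g>u\}}-7)_+\,du .$$
The maximum has second moment at most $m$. By (15) and Minkowski's inequality, the last integral has $L^2$ norm at most $Cm\int g\,d\mu\le C\sqrt m$. □

**Theorem 6.3 (Universal moment-matching sequence).** *There is an absolute constant $C_1$ with the following property. For every orthonormal system $\phi_0=1,\phi_1,\dots$ on a Polish probability space, some stationary sequence with marginal $\mu$ satisfies*
$$\mathbb E\Bigl|\sum_{j=1}^mz_K(v_j)\Bigr|^2\le C_1\int\kappa_K\min(m,\kappa_K)\,d\mu\qquad\text{for all }K,m\ge1,\tag{16}$$
*and*
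$$\mathbb ES_m(f)^2\le C_1m\|f\|_2^2\qquad\text{for all }f\in L^2(\mu),\ m\ge1.\tag{17}$$

*Proof.* By Lemma 2.1, it suffices to prove both bounds for the sorted sequence when $K\le K_0$ and $m\le\sqrt N$, and then to let $N$ and $K_0$ increase. Lemma 6.2 gives (17).

Let $\Psi\ge K+1$ be the integral in (16). Put $z'=z_K1_{\{\kappa_K\le m\}}$ and $z''=z_K-z'$. Applying (13) to $z'$ gives
$$S_m(z_K)=S_m(z'')-\Xi(z''1_J)+\Xi(z_K1_J)+\partial_{a+m}z'-\partial_az' .$$
By Lemma 6.2 and (5), the first two terms have second moment at most $Cm\int|z''|^2\,d\mu\le C\Psi$. The third differs from the last $K$ coordinates of the sum in (11) by $(m/N)\,\Xi(z_K)$. Its second moment is therefore at most $C\Psi+Cm^2K/N\le C\Psi$. By Lemma 6.1, the last two terms have second moment at most $C\|z'\|_4^2\le C\sqrt\Psi\le C\Psi$. □

**Remark 6.4 (Comparison with fixed-bandwidth matching).** The deterministic sequence of [S, Theorem 6.7] bounds the moment vector in (16) by $2KR_K$ for one prescribed $K$. Theorem 6.3 gives $C\sqrt K\,R_K$ in root mean square, for all $K$ at once. It needs no boundedness assumption, and (17) controls every remaining frequency.

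## 7 A Koksma–Hlawka theorem for quadratic forms

Theorem 6.3 bounds sums of variances over orthonormal families. Duality turns this into a bound for each individual function. The hypothesis needed has the form of the two-dimensional kinetic energy inequality of Lieb and Thirring [13].

**Definition 7.1 (Lieb–Thirring constant).** Let $\mathcal D\subseteq L^2(\mu)$ be a linear space of mean-zero functions, and let $\mathcal E$ be a nonnegative quadratic form on $\mathcal D$. Define $\mathrm{LT}(\mathcal E)$ as the infimum of the numbers $A\ge0$ such that
$$\int\Bigl(\sum_{a=1}^df_a^2\Bigr)^2d\mu\le A\sum_{a=1}^d\mathcal E(f_a)$$
for every finite $L^2(\mu)$-orthonormal family $f_1,\dots,f_d\in\mathcal D$.

**Theorem 7.2 (Lieb–Thirring implies Koksma–Hlawka).** *If $\mathrm{LT}(\mathcal E)<\infty$, there is a stationary sequence with marginal $\mu$ that satisfies (17) and*
$$\mathbb E\Bigl|\frac1m\sum_{j=1}^mf(v_j)-\int f\,d\mu\Bigr|^2\le\frac{32\,C_1\,\mathrm{LT}(\mathcal E)\,\mathcal E(f)}{m^2}\qquad\text{for all }f\in\mathcal D,\ m\ge1.\tag{18}$$

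*Proof.* Let $\mathcal P_1\subseteq\mathcal P$ be the compact convex set of laws satisfying (17). By Lemma 2.1, it suffices to obtain (18) for $f$ in a fixed finite-dimensional subspace $F\subseteq\mathcal D$ and for $m\le M$.

Put $c=4C_1\mathrm{LT}(\mathcal E)$. For $P\in\mathcal P_1$, define a quadratic form on $F$ by
$$\Sigma_P(f)=\frac1{2M}\sum_{a=1}^{2M}\mathbb E_PS_a(f)^2 .$$
These forms make up a compact convex set. We claim that $\Sigma_P\preceq c\mathcal E$ for some $P$. Otherwise, separation gives a positive semidefinite operator $Q$ on $F$ with
$$\operatorname{tr}(Q\Sigma_P)>c\operatorname{tr}(Q\mathcal E)\qquad\text{for all }P\in\mathcal P_1.$$
Let $f_1,\dots,f_d$ be an orthonormal eigenbasis of $Q$, with eigenvalues $q_1\ge\dots\ge q_d\ge q_{d+1}=0$. Apply Theorem 6.3 to the system $1,f_1,\dots,f_d$. The function $\rho_K=\sum_{k\le K}f_k^2$ has $\|\rho_K\|_2\ge1$, so the resulting law satisfies
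$$\sum_{k\le K}\Sigma_P(f_k)\le C_1\|1+\rho_K\|_2^2\le4C_1\|\rho_K\|_2^2\le c\sum_{k\le K}\mathcal E(f_k)\qquad(1\le K\le d).$$
Multiplying by $q_K-q_{K+1}$ and summing gives a contradiction. This proves the claim.

For a law $P$ as in the claim, stationarity gives
$$\mathbb ES_m(f)^2=\mathbb E\bigl(S_{a+m}(f)-S_a(f)\bigr)^2\le2\,\mathbb ES_{a+m}(f)^2+2\,\mathbb ES_a(f)^2 .$$
Averaging over $1\le a\le M$ yields $\mathbb ES_m(f)^2\le8\Sigma_P(f)\le8c\,\mathcal E(f)$ for $m\le M$. □

**Corollary 7.3 (Owen's bound in an arbitrary basis).** *For every orthonormal basis $\phi_0=1,\phi_1,\dots$ of $L^2(\mu)$, some stationary sequence with marginal $\mu$ satisfies*
$$\mathbb ES_m(f)^2\le C\sum_{k\ge1}\min(m,R_k^2)\,\hat f_k^{\,2}\qquad\text{for all }f\in L^2(\mu),\ m\ge1.\tag{19}$$

*Proof.* Let $\mathcal D$ be the linear span of the $\phi_k$ with $k\ge1$ and $R_k<\infty$. Put $\mathcal E_R(f)=\sum_kR_k^2\hat f_k^{\,2}$. Rumin's argument [19], which we recall, gives
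$$\mathrm{LT}(\mathcal E_R)\le6.\tag{20}$$
For $u>0$, let $f^{>u}$ be the part of $f$ in the modes with $R_k^2>u$. Then $\mathcal E_R(f)=\int_0^\infty\|f^{>u}\|_2^2\,du$. For an orthonormal family $(f_a)$ in $\mathcal D$, Bessel's inequality gives, almost everywhere,
$$\sum_a(f_a-f_a^{>u})(x)^2\le\sum_{k\ge1:\ R_k^2\le u}\phi_k(x)^2\le u .$$
With $\rho=\sum_af_a^2$, the triangle inequality gives $\sum_a(f_a^{>u})^2\ge(\sqrt\rho-\sqrt u)_+^2$. The integral of the right side over $u$ is $\rho^2/6$. This proves (20).

Take the sequence of Theorem 7.2 for $\mathcal E_R$. Apply (18) to the finitely many modes of $f$ with $R_k^2\le m$, and (17) to the remaining nonconstant part. □

**Remark 7.4 (The endpoint for kernel methods).** Let $\sigma_1\ge\sigma_2\ge\dots>0$, and consider the seminorm $(\sum\hat f_k^{\,2}/\sigma_k)^{1/2}$. Gram–Schmidt thinning [4] gives error of order $1/m$ for each function of unit seminorm, at a prescribed budget, when the kernel $\sum\sigma_k\phi_k(x)\phi_k(y)$ is bounded. Corollary 7.3 needs only $\sup_K\sigma_KR_K^2<\infty$. For a uniformly bounded basis, the first condition is $\sum\sigma_k<\infty$ and the second is $\sigma_k=O(1/k)$. Theorem 8.2 shows that the second condition is the exact one for graph Sobolev seminorms.

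**Remark 7.5 (Trigonometric systems).** Any enumeration of the real trigonometric basis on $[0,1]^d$ has $R_k^2\le2k$. Thus (1) holds in that enumeration up to a constant independent of $d$. Ordering the frequencies $\mathbf k$ by $\prod_j\max(1,|\mathbf k_j|)$ gives the variance bound of Bansal and Jiang [3, Section 1.1.2], with the explicit factor $C_d(\log2m)^{d-1}$ and for all budgets at once.

## 8 Optimality on every graph

Let $G=(V,E,w)$ be a finite connected weighted graph with $n\ge2$ vertices, and let $\mu$ have full support. The Laplacian
$$\mathcal Lf(u)=\frac1{\mu(u)}\sum_vw_{uv}\bigl(f(u)-f(v)\bigr)$$
has an orthonormal eigenbasis $\phi_0=1,\dots,\phi_{n-1}$ in $L^2(\mu)$, with eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$. Let $\nu_m$ be the empirical measure of the first $m$ terms. For $s>0$, the spectral variation and discrepancy of [S] are given by
$$\|f\|_{\dot H^s}^2=\sum_{k\ge1}\lambda_k^s\hat f_k^{\,2},\qquad m^2D_{-s}(\nu_m,\mu)^2=\sum_{k\ge1}\lambda_k^{-s}S_m(\phi_k)^2 .$$
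The lower bounds come from the nonnegativity of the heat kernel $p_t(u,v)=\sum_ke^{-t\lambda_k}\phi_k(u)\phi_k(v)$.

**Lemma 8.1 (Nonnegative functions force irregularity).** *Let each term of a random sequence have law $\mu$. Let $f\ge0$, $\int f\,d\mu=1$ and $q=\int f^2\,d\mu$. For every $M\ge1$,*
$$\frac1M\sum_{m=1}^M\mathbb ES_m(f)^2\ge\frac{(q-1)\min(M,q)}{64}.$$

*Proof.* Put $l=\min(\lceil M/2\rceil,\max(1,\lfloor q/2\rfloor))$. Then $l\ge\min(M,q)/4$ and $q-l\ge(q-1)/2$. Dropping nonnegative cross terms gives
$$\mathbb E\bigl(S_{a+l}(f)-S_a(f)\bigr)^2=\mathbb E\Bigl(\sum_{j=a+1}^{a+l}f(v_j)\Bigr)^2-l^2\ge l(q-l).$$
Sum over the at least $M/2$ values $0\le a\le M-l$. The left sides add up to at most $4\sum_{m\le M}\mathbb ES_m(f)^2$. □

To treat sequences with other marginals, we average over shifts. Delete the first $a$ terms, where $a$ is independent and uniform on $\{1,\dots,T\}$. Along any sequence $T\to\infty$, the resulting laws have a stationary limit point, which we call a *shift limit*. If $\sup_m\mathbb ES_m(f)^2<\infty$ for every $f$ under this limit, then its marginal is $\mu$, because $\mathbb ES_m(f)=m\,\mathbb ES_1(f)$.

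Let $\mathrm{KH}_s$ be the infimum of the numbers $A$ for which some random sequence on $V$, with arbitrary law, satisfies
$$\mathbb E\Bigl|\int f\,d\nu_m-\int f\,d\mu\Bigr|^2\le\frac{A\|f\|_{\dot H^s}^2}{m^2}\qquad\text{for all }f\text{ and }m.\tag{21}$$
Let $\mathrm{LT}_s$ be the Lieb–Thirring constant of $\|\cdot\|_{\dot H^s}^2$ on the mean-zero functions.

**Theorem 8.2 (The optimal randomized Koksma–Hlawka constant).** *For every such $G$ and $\mu$, and every $s>0$,*
$$4^{-s-4}\max_{K\ge1}\frac{R_K^2}{\lambda_K^s}\ \le\ \mathrm{KH}_s\ \le\ 32\,C_1\,\mathrm{LT}_s\ \le\ 192\,C_1\max_{K\ge1}\frac{R_K^2}{\lambda_K^s}.$$

*Proof.* The last two inequalities follow from Theorem 7.2 and (20). For the first, take a sequence satisfying (21). A shift limit satisfies (21) with $4A$ and has marginal $\mu$. Put
$$\Theta=\sup_{t>0,\ y\in V}t^s\bigl(p_t(y,y)-1\bigr)\in(0,\infty).$$
Apply Lemma 8.1 to $f=p_t(\cdot,y)$, for which $q=p_{2t}(y,y)$, and take $M\ge q$. Since $\lambda^se^{-t\lambda}\le(s/e)^st^{-s}$,
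$$\bigl(p_{2t}(y,y)-1\bigr)^2\le256A\sum_{k\ge1}\lambda_k^se^{-2t\lambda_k}\phi_k(y)^2\le256A\,(s/e)^s\,t^{-2s}\,\Theta .$$
Multiplying by $(2t)^{2s}$ and taking the supremum gives $\Theta\le4^{s+4}A(s/e)^s$. On the other hand, $p_t(y,y)-1\ge e^{-t\lambda_K}|z_K(y)|^2$. The choice $t=s/\lambda_K$ gives $\Theta\ge(s/e)^sR_K^2\lambda_K^{-s}$. □

The discrepancy is governed by a local version of the same quantities. For $M\in\mathbb N\cup\{\infty\}$, put
$$F_s(M)=\sum_{k\ge1}\lambda_k^{-s}\int\phi_k^2\min(M,\kappa_k)\,d\mu .$$

**Theorem 8.3 (Optimal mean square spectral discrepancy).** *Let $G$ and $\mu$ be as above.*

*(a) One stationary sequence with marginal $\mu$ satisfies $\mathbb E\,m^2D_{-s}(\nu_m,\mu)^2\le3C_1F_s(m)$ for all $s>0$ and all $m\ge1$.*

*(b) Every random sequence whose terms have law $\mu$ satisfies, for all $s>0$ and $M\ge1$,*
$$\frac1M\sum_{m=1}^M\mathbb E\,m^2D_{-s}(\nu_m,\mu)^2\ge2^{-s-6}F_s(M).$$

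*(c) For each $s>0$, with the infimum taken over all deterministic sequences,*
$$2^{-s-8}F_s(\infty)\le\inf\ \liminf_{M\to\infty}\frac1M\sum_{m=1}^Mm^2D_{-s}(\nu_m,\mu)^2\le3C_1F_s(\infty).$$

*Proof.* Put $c_K(M)=\sum_{k=1}^K\int\phi_k^2\min(M,\kappa_k)\,d\mu\ge1$. The function $t\min(M,t)$ has derivative at most $2\min(M,t)$. Telescoping from $\kappa_0=1$ therefore gives the upper bound in
$$c_K(M)\le\int\kappa_K\min(M,\kappa_K)\,d\mu\le1+2c_K(M)\le3c_K(M),\tag{22}$$
and the lower bound is immediate. With the convention $\lambda_n^{-s}=0$,
$$F_s(M)=\sum_{K=1}^{n-1}(\lambda_K^{-s}-\lambda_{K+1}^{-s})\,c_K(M).\tag{23}$$
Part (a) follows by summing (16) with the same nonnegative weights.

For (b), apply Lemma 8.1 to $f=p_{t/2}(\cdot,y)$ and integrate over $y$. Using $p_t(y,y)\ge e^{-t\lambda_k}\kappa_k(y)$, we obtain
$$\begin{aligned}\frac1M\sum_{m=1}^M\sum_{k\ge1}e^{-t\lambda_k}\,\mathbb ES_m(\phi_k)^2&\ge\frac1{64}\int\bigl(p_t(y,y)-1\bigr)\min\bigl(M,p_t(y,y)\bigr)\,d\mu(y)\\&\ge\frac1{64}\sum_{k\ge1}e^{-2t\lambda_k}\int\phi_k^2\min(M,\kappa_k)\,d\mu .\end{aligned}$$
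Integration against $t^{s-1}\,dt$ proves (b).

The upper bound in (c) follows from (a) and Fatou's lemma. For the lower bound, suppose that a deterministic sequence has lower limit $A<\infty$. Take a shift limit along horizons $T$ at which this value is approached. For fixed $m$, use $(S_{a+m}-S_a)^2\le2S_{a+m}^2+2S_a^2$ in each mode for $a\le T-m$. The last $m$ shifts contribute $o(1)$. The limit therefore satisfies $\mathbb E\,m^2D_{-s}(\nu_m,\mu)^2\le4A$ for every $m$, so its marginal is $\mu$. Apply (b) with $M\ge\max_V\kappa_{n-1}$. □

**Corollary 8.4 (Rates from spectral growth).** *Let $G$ be vertex-transitive as a weighted graph, and let $\mu$ be uniform. For every $s>0$ and $M\ge1$,*
$$\mathrm{KH}_s\asymp\max_{k\ge1}\frac{k}{\lambda_k^{s}},\qquad\min_{v_1,\dots,v_M}\ \frac1M\sum_{m=1}^Mm^2D_{-s}(\nu_m,\mu)^2\asymp\sum_{k\ge1}\frac{\min(M,k)}{\lambda_k^{s}},$$
*with constants depending only on $s$.*

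*Proof.* If $K$ is the last index of an eigenspace, then $\kappa_K$ is invariant under automorphisms and hence equals $K+1$. Only these indices matter in the maximum in Theorem 8.2 and in (23). This proves the first assertion and, by (22), shows that $F_s(M)\asymp\sum_k\min(M,k)\lambda_k^{-s}$.

A uniformly random automorphism gives any deterministic sequence uniform marginals without changing its discrepancies. The lower bound thus follows from Theorem 8.3(b). For the upper bound, average part (a) over $m\le M$ and choose a realization. □

**Remark 8.5 (Discrete tori).** On $\mathbb Z_L^d$, scale the Laplacian so that $\lambda_1=1$. Then $\lambda_k\asymp k^{2/d}$, with constants depending on $d$. Hence $\mathrm{KH}_s$ stays bounded as $L\to\infty$ exactly when $s\ge d/2$. For $s=d$ and $2\le M\le n$, the minimum in Corollary 8.4 has order $\log M$. For $d=1$ this is a discrete form of Roth's theorem [18], together with its sharpness.

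## 9 Interpretation and open directions

For graph Sobolev seminorms, Theorem 8.2 says that, up to factors depending on the order,
$$\text{randomized Koksma–Hlawka constant}\ \asymp\ \text{Lieb–Thirring constant}.$$
The upper bound holds for every quadratic form, but the converse needs some positivity. For example, take a uniform $x\in[-1,1]$. The sequence $x,-x,x,-x,\dots$ has $\mathbb ES_m(f)^2\le\|f\|_2^2$ for all odd $f$, although $\|\cdot\|_2^2$ has infinite Lieb–Thirring constant on the odd functions.

Three questions are left open here.

1. The deterministic bounds of Section 8 are averages over the budget. What is the corresponding formula for the supremum over $m$, for general $s$?
2. The construction uses separation and compactness. Can the first $M$ terms be sampled in time polynomial in $M$ and $n$?
3. Does (18) have a version with exponential tails?

Earlier quadrature rules on graphs use heat-kernel packings [14], Leja points [6] and determinantal sampling [9]. The closest general upper bounds come from vector balancing: kernel thinning [7], its low-rank analysis [4], prefix balancing [12], and the transference method of [3]. The methods of [3, 4, 7] are efficient algorithms, which ours is not. Remarks 7.4 and 7.5 compare the bounds. Equivalences between Lieb–Thirring and Sobolev inequalities are studied in [8].

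Several ingredients of the proof are borrowed. Steering a random walk by semidefinite programs is due to Bansal [1], and Bansal and Garg [2] obtain concentration by bounding its covariance by a multiple of the diagonal. For one matrix of defect zero, Proposition 3.2 is a variant of [20, Theorem 4.2]. Inequality (6) is a path-space form of the Hölder inequality for correlated Gaussians in [5], and (7) is modeled on the noncommutative Rosenthal inequality [10]. The proof of (20) is Rumin's [19]. The lower bounds combine Montgomery's positivity argument [15], used with heat kernels in [21], with the comparison of two budgets used by Sobol' and Owen [17].
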